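# Exact Leakage Rates in Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an index code must leak to a guessing adversary. The messages are memoryless with any full-support joint distribution, and the number of guesses has an exponential growth rate, possibly zero. For such distributions, only lower and upper bounds were known. We give exact formulas for the leakage rate under vanishing error, under zero error, and at every decoding error exponent. The formulas involve a broadcast rate conditioned on the adversary's side information, which is a multi-letter quantity in general. In the unicast problem where the adversary guesses all the messages it lacks, they become single-letter if there are at most three such messages, or at most five that are independent given its side information. We also show that the leakage rates can depend on the number of guesses, which answers a question of Liu et al.

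## I. Introduction

In index coding [1], [2], a server sends one codeword to several receivers, each of which already holds some messages and asks for others. The least possible transmission rate, called the broadcast rate, is unknown in general [3]. Secure index coding [4], [5] adds the requirement that an eavesdropper learn nothing about certain messages.

Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson [6] asked instead how small the leakage can be made. Their adversary knows the messages $X_P$ and makes $c(t)$ guesses at the remaining messages $X_Q$, where $t$ is the sequence length. Leakage is the logarithm of the factor by which the codeword raises the probability of a correct guess, as in [7], [8]. Let $\mathcal L$ and $\lambda$ be the optimal leakage rates under vanishing error and zero error. Suppose that the alphabet has size $q$ and that $c(t)$ is at most the independence number of the confusion graph on $Q$. The main theorem of [6] then reads

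$$
\begin{aligned}
\rho(Q)-|Q|\log q+H_\infty(X_Q|X_P)&\le \mathcal L\le \mathcal R(Q),\\
\rho(Q)-|Q|\log q+H_\infty(X_Q|X_P)&\le \lambda\le \rho(Q).
\end{aligned}\tag{1}
$$

Here $\mathcal R(Q)$ and $\rho(Q)$ are the vanishing-error and zero-error broadcast rates of the subproblem on $Q$, and $H_\infty$ is the conditional min-entropy. The bounds meet for uniform messages but not in general. The question of whether $\mathcal L$ and $\lambda$ depend on $c(t)$ was left open in [6, Remark 2].

The same authors later allowed some messages to be non-sensitive, assuming independent uniform messages, one guess, and zero error. They bounded the leakage rate through a problem with one additional receiver [9], and turned the bound into a characterization in [10]. To our knowledge, (1) has remained the best result for non-uniform messages.

Our main contribution, Theorem 1, replaces (1) by equalities. It holds for every full-support memoryless distribution whenever $t^{-1}\log c(t)$ converges. For example, in the model of [6] with subexponentially many guesses, it gives

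$$
\mathcal L=\max\big\{0,\ \mathcal R(Q|P)-H(X_Q|X_P)+H_\infty(X_Q|X_P)\big\},
$$

where $\mathcal R(Q|P)$ is the broadcast rate of the subproblem on $Q$ when all parties know $X_P$. The theorem also covers every decoding error exponent, general demands, and non-sensitive messages. It has the following consequences.

- One deterministic zero-error code is within $O(\log t)$ bits of the optimal zero-error leakage, simultaneously for all full-support distributions and all numbers of guesses.
- In the model of [6], the bound $\mathcal L\le\mathcal R(Q)$ is tight only when $X_Q$ is uniform and independent of $X_P$.
- For conditionally independent messages, both rates are explicit functions of the ordinary index coding capacity region. For correlated messages in the model of [6], they are single-letter on a class that includes every instance with $|Q|\le3$.
- Both rates can depend on $c(t)$, and $\mathcal L$ need not be monotone in it.

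As an illustration, take the example in Fig. 1 of [6]. Two receivers each know the other's bit, the pairs $00,01,10,11$ have probabilities $0.1,0.2,0.3,0.4$, and the adversary makes one guess without side information. To three decimals, (1) gives $0.322\le\mathcal L\le0.965$ and $0.322\le\lambda\le1$. The true values are $\mathcal L\approx0.441$ and $\lambda\approx0.807$.

The proofs draw on several earlier ideas. The converse applies the list argument of [6] to one type class at a time, and the additional receiver comes from [9], [10]. Coding type by type, with a dummy codeword for unlikely types, was used by Issa and Wagner [11] in a single-receiver secrecy problem. Lemma 2 is an analogue of Marton's identity for probabilistic graphs [12] and of the Langberg–Effros equality of zero-error and vanishing-error rates [13]. It needs its own proof, because our confusion graphs are not the graph powers of [12] and our messages are not uniform.

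## II. System Model and Problem Formulation

*Notation:* We write $[a]=\{1,\dots,a\}$ and $(z)^+=\max\{z,0\}$. Logarithms are to base 2, and $h_2$ is the binary entropy function. The independence and chromatic numbers of a graph are $\alpha(\cdot)$ and $\chi(\cdot)$. The Rényi entropy of a distribution $r$ is $H_b(r)=\frac b{1-b}\log\|r\|_b$, extended by continuity to $b=1$ and $b=\infty$.

The server holds $n$ messages over an alphabet $\mathcal X$ of size $q\ge2$. They consist of $t$ independent draws from a full-support distribution $p$ on $\mathcal X^n$. For $B\subseteq[n]$, $X_B$ denotes one draw of the messages in $B$, and $\mathbf X_B$ denotes their length-$t$ sequences. Let $\Delta$ be the set of all distributions on $\mathcal X^n$. For $V\in\Delta$, we write $H_V(B|B')$ for $H(X_B|X_{B'})$ under $V$, and we drop the subscript when $V=p$. We also put

$$
H_\infty(B|B')=-\log\sum_{x_{B'}}\max_{x_{B\setminus B'}}p(x_{B\cup B'}).
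$$

Receiver $k\in[m]$ knows $\mathbf X_{A_k}$ and wants $\mathbf X_{W_k}$, where $A_k\cap W_k=\emptyset$. A code has a possibly stochastic encoder, which maps $\mathbf X_{[n]}$ to $Y\in[M]$, and deterministic decoders $g_k(Y,\mathbf X_{A_k})$. Its error probability $\mathrm P_{\rm e}$ is the probability that some receiver decodes incorrectly.

**Leakage to a guessing adversary:** The adversary knows $\mathbf X_P$. Put $Q=[n]\setminus P$, and let $S\subseteq Q$ be a nonempty set of sensitive messages. The adversary lists at most $c(t)$ candidates for $\mathbf X_S$, where $c(t)$ is a positive integer. In asymptotic statements we assume that

$$
\gamma=\lim_{t\to\infty}t^{-1}\log c(t)
$$

exists and is finite. The *basic model*, which is that of [6], is the case $m=n$, $W_i=\{i\}$, and $S=Q$.

Let $\mathrm P_{\rm s}(\mathbf X_P)$ and $\mathrm P_{\rm s}(\mathbf X_P,Y)$ be the largest probabilities that a list computed from the indicated variables contains $\mathbf X_S$. Randomized lists do no better than deterministic ones. The leakage of a code is

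$$
L=\log\frac{\mathrm P_{\rm s}(\mathbf X_P,Y)}{\mathrm P_{\rm s}(\mathbf X_P)}\ge0 .
$$

Let $L_t(\epsilon)$ be its infimum over length-$t$ codes with $\mathrm P_{\rm e}\le\epsilon$. As in [6], $M$ is unconstrained. The two leakage rates are

$$
\mathcal L=\lim_{\epsilon\downarrow0}\lim_{t\to\infty}\frac{L_t(\epsilon)}t,\qquad \lambda=\lim_{t\to\infty}\frac{L_t(0)}t .
$$

**The residual problem:** This is the index coding problem on the messages in $Q$ in which receiver $k$ knows $A_k\cap Q$ and wants $W_k\cap Q$, and one additional receiver knows $S$ and wants $Q\setminus S$. In the basic model the additional receiver is vacuous, and we obtain the subproblem induced by $Q$.

Its confusion graph [14] is denoted by $G_t$. The vertices are the sequences $\mathbf x_Q$. Two vertices are adjacent if, for some receiver, they agree on its side information and differ on its demand. In particular, the members of an independent set have distinct $S$-parts.

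The vanishing-error broadcast rate $\mathcal R(Q)$ of the residual problem is the limit, as $t\to\infty$ and then $\epsilon\downarrow0$, of the least $t^{-1}\log M$ that allows $\mathrm P_{\rm e}\le\epsilon$. The zero-error rate is $\rho(Q)=\lim t^{-1}\log\chi(G_t)$.

We write $\mathcal R_V(Q|P)$ for the vanishing-error rate when the messages are drawn from $V\in\Delta$ and both the server and all receivers also know $\mathbf X_P$. The proof of Lemma 2 shows that this limit exists. Clearly $\mathcal R_p(Q|P)\le\mathcal R(Q)$ and $\mathcal R_V(Q|P)\le\rho(Q)$. Define

$$
C(V)=H_V(Q|P)-\mathcal R_V(Q|P).\tag{2}
$$

**Preliminaries on types:** Let $\Delta_t\subset\Delta$ be the set of types of length $t$, and let $\pi_t(V)$ be the probability under $p$ that $\mathbf X_{[n]}$ has type $V$. Put

$$
N_t=(t+1)^{q^n},\qquad \kappa_t=1+tn\ln q .
$$

Given the type $V$ and the value of $\mathbf X_{B'}$, the sequence $\mathbf X_B$ is uniform on a set whose size $\tau_V(B|B')$ does not depend on that value. We use the standard estimates [15]

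$$
\begin{gathered}
|\Delta_t|\le N_t,\qquad N_t^{-1}\le \pi_t(V)\,2^{tD(V\|p)}\le1,\\
N_t^{-1}\le\tau_V(B|B')\,2^{-tH_V(B|B')}\le1 .
\end{gathered}\tag{3}
$$

We also need a well-known covering bound (see [16]).

**Lemma 1.** *A vertex-transitive graph with $v$ vertices satisfies $v/\alpha\le\chi\le(1+\ln v)\,v/\alpha$.*

*Proof:* The first inequality holds for every graph. For the second, apply $j=\lfloor(v/\alpha)\ln v\rfloor+1$ independent uniformly random automorphisms to a maximum independent set. The expected number of vertices missed by all the images is at most $ve^{-j\alpha/v}<1$. Hence some $j$ independent sets cover the graph. ∎

For $V\in\Delta_t$ and $\mathbf x_P$ of the corresponding marginal type, let $T_V(\mathbf x_P)$ be the set of $\mathbf x_Q$ such that $(\mathbf x_P,\mathbf x_Q)$ has type $V$. Let $a_t(V)$ be the independence number of the subgraph of $G_t$ induced by this set.

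Permuting the $t$ positions preserves adjacency, so $a_t(V)$ does not depend on $\mathbf x_P$. The permutations that fix $\mathbf x_P$ act transitively on $T_V(\mathbf x_P)$. By Lemma 1, we may therefore fix a proper coloring of each $T_V(\mathbf x_P)$ with at most

$$
\kappa_t\,\tau_V(Q|P)/a_t(V)\tag{4}
$$

colors. A receiver that knows $V$, $\mathbf x_P$, and the color decodes without error, by selecting any sequence of that color that matches its side information.

**Lemma 2.** *The function $C$ is continuous on $\Delta$, satisfies $0\le C(V)\le H_V(S|P)$, and*

$$
\lim_{t\to\infty}\ \max_{V\in\Delta_t}\big|t^{-1}\log a_t(V)-C(V)\big|=0 .
$$

*Proof:* Put $f_t=t^{-1}\log a_t$. We first show that $f_t$ converges uniformly to a continuous function, and then identify the limit.

*Step 1: nearby types.* For a vector $\nu$ of letter counts on $\mathcal X^n$ with total $t$, write $a(\nu)=a_t(\nu/t)$, and let $a(0)=1$. Concatenating the members of two independent sets in all possible ways gives an independent set. Hence

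$$
a(\nu+\nu')\ge a(\nu)\,a(\nu').\tag{5}
$$

Now let $\nu+\nu'$ have total $t$ and let $\nu'$ have total $d$. Take an independent set of size $a(\nu+\nu')$. For each member $\mathbf x_Q$, select $d$ positions at which $(\mathbf x_P,\mathbf x_Q)$ has letter counts $\nu'$. There are at most $\binom td q^{nd}$ possibilities for these positions and the letters on them.

Consider the members that share the most frequent possibility, and delete the selected positions. The shortened sequences have a common $P$-part and letter counts $\nu$. They remain distinct and nonadjacent, since they agreed on the deleted positions. Thus

$$
a(\nu)\le a(\nu+\nu')\le\tbinom td q^{nd}\,a(\nu).
$$

Let $V,V'\in\Delta_t$ have total variation distance $\delta(V,V')$. Applying these inequalities to both types with $\nu=t\min\{V,V'\}$ gives

$$
|f_t(V)-f_t(V')|\le\omega(\delta(V,V')),\qquad \omega(z)=h_2(z)+zn\log q .\tag{6}
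$$

*Step 2: convergence.* Let $V_t\in\Delta_t$ tend to $V\in\Delta$, and fix $s$. Let $V_t'\in\Delta_t$ be the type of a sequence made of $\lfloor t/s\rfloor$ blocks of type $V_s$ and fewer than $s$ further letters. Then $V_t'\to V_s$, and (5) gives $\liminf_t f_t(V'_t)\ge f_s(V_s)$. By (6),

$$
\liminf_{t\to\infty} f_t(V_t)\ge f_s(V_s)-\omega(\delta(V,V_s)).
$$

Taking the upper limit over $s$ shows that $f_t(V_t)$ converges. By (6), the limit $f(V)$ depends only on $V$ and is continuous in $V$. If $\max_{\Delta_t}|f_t-f|$ did not tend to zero, a convergent subsequence of maximizers would contradict these facts.

*Step 3: identification.* Consider the residual problem with source $V$, with $\mathbf X_P$ known to all, and with allowed error $\epsilon\in(0,1)$. Choose $\delta_t\to0$ so that the type of the source is within $\delta_t$ of $V$ with probability tending to one.

For those types the server sends the type and the color, and otherwise it sends a dummy symbol. By (3), (4), and Step 2, the rate is at most $H_V(Q|P)-f(V)+o(1)$.

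Conversely, take any code with $\mathrm P_{\rm e}\le\epsilon$. For large $t$, some type $U$ within $\delta_t$ of $V$ has conditional probability of correct decoding at least $(1-\epsilon)/2$. For fixed $\mathbf x_P$ and $y$, the correctly decoded members of $T_U(\mathbf x_P)$ form an independent set. So at most $Ma_t(U)$ members are correctly decoded under any codeword, and

$$
(1-\epsilon)/2\le M a_t(U)/\tau_U(Q|P).
$$

Thus the rate is at least $H_V(Q|P)-f(V)-o(1)$, which proves $f=C$. Finally, $1\le a_t(U)\le\tau_U(S|P)$ for every type $U$, which gives the stated bounds on $C$. ∎

**Guessing without the codeword:** Define the single-letter exponent

$$
E_{B|B'}(\gamma)=\min_{V\in\Delta}\big\{D(V\|p)+(H_V(B|B')-\gamma)^+\big\}.\tag{7}
$$

It vanishes exactly when $\gamma\ge H(B|B')$. For a full-support distribution $r$, a real function $\psi$, and $w\in[0,1]$, we have the standard identities

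$$
\begin{aligned}
\min_U\{D(U\|r)+wH(U)\}&=-\log\|r\|_{1/(1-w)},\\
\min_U\{D(U\|r)+\mathbb E_U\psi\}&=-\log\mathbb E_r2^{-\psi}.
\end{aligned}\tag{8}
$$

The minimizers are $U\propto r^{1/(1-w)}$ (a point mass at a mode if $w=1$) and $U\propto r2^{-\psi}$, respectively. With the chain rule for divergence, (8) gives $E_{B|B'}(0)=H_\infty(B|B')$.

Exponents of the following kind are known (see, e.g., [17]). We include the short proof.

**Lemma 3.** $\lim_{t\to\infty}-t^{-1}\log\mathrm P_{\rm s}(\mathbf X_P)=E_{S|P}(\gamma)$.

*Proof:* Given the type $V$, the best success probability is $\min\{1,c(t)/\tau_V(S|P)\}$. The adversary can aim at any one type, and it cannot lose by being told the type. So $\mathrm P_{\rm s}(\mathbf X_P)$ lies between the maximum and the sum, over $V\in\Delta_t$, of $\pi_t(V)\min\{1,c(t)/\tau_V(S|P)\}$. The claim follows from (3) and the continuity of the objective in (7). ∎

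## III. Exact Leakage Rates

### A. Leakage Under a General Message Distribution

For $\eta\in[0,\infty]$, define

$$
\phi(V)=D(V\|p)+(C(V)-\gamma)^+,\qquad F_\eta(\gamma)=\min_{V:\,D(V\|p)\le\eta}\phi(V).
$$

The minimum exists by Lemma 2.

**Theorem 1.** *Let $p$ have full support and let $t^{-1}\log c(t)\to\gamma<\infty$. Let $\epsilon_t\ge0$ satisfy $\limsup\epsilon_t<1$ and $-t^{-1}\log\epsilon_t\to\eta\in[0,\infty]$. Then*

$$
\lim_{t\to\infty}\frac{L_t(\epsilon_t)}t=\big(E_{S|P}(\gamma)-F_\eta(\gamma)\big)^+,\tag{9}
$$

*and deterministic codes attain this limit. In particular,*

$$
\mathcal L=\Big(E_{S|P}(\gamma)-\big(H(Q|P)-\mathcal R_p(Q|P)-\gamma\big)^+\Big)^+,\tag{10}
$$

$$
\lambda=E_{S|P}(\gamma)-\min_{V\in\Delta}\Big\{D(V\|p)+\big(H_V(Q|P)-\mathcal R_V(Q|P)-\gamma\big)^+\Big\}.\tag{11}
$$

*Every fixed error probability $\epsilon\in(0,1)$ gives the rate (10). Moreover, for each $t$ there is a deterministic zero-error code, depending on neither $p$ nor $c(t)$, whose leakage is at most $L_t(0)+\log(\kappa_tN_t)$.*

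A constant $\epsilon_t=\epsilon\in(0,1)$ has $\eta=0$, and $F_0(\gamma)=\phi(p)$, so (10) follows from (9). The choice $\epsilon_t=0$ has $\eta=\infty$. This gives (11), because $C(V)\le H_V(S|P)$ implies $F_\infty\le E_{S|P}$. It remains to prove (9) and the last assertion.

For $V\in\Delta_t$, put

$$
u_t(V)=\pi_t(V)\min\{1,c(t)/a_t(V)\}.
$$

By (3) and Lemma 2, uniformly over $V\in\Delta_t$,

$$
-t^{-1}\log u_t(V)=\phi(V)+o(1).\tag{12}
$$

*Proof of the lower bound in (9):* Take any code with $\mathrm P_{\rm e}\le\epsilon_t$. Let $\theta_V$ be its conditional probability of correct decoding given the type $V$. We claim that

$$
\mathrm P_{\rm s}(\mathbf X_P,Y)\ge\theta_V\,u_t(V)\qquad\text{for every }V\in\Delta_t .\tag{13}
$$

Fix $V$. On seeing $(\mathbf x_P,y)$, the adversary forms the set

$$
\mathcal D=\{\mathbf x_Q\in T_V(\mathbf x_P):\ g_k(y,\mathbf x_{A_k})=\mathbf x_{W_k}\text{ for all }k\in[m]\},
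$$

which is empty if $\mathbf x_P$ has the wrong type. Two members of $\mathcal D$ that agree on $A_k\cap Q$ give decoder $k$ the same input, so they agree on $W_k\cap Q$. If we keep one member for each value of $\mathbf x_S$, the additional receiver creates no edge either. The result is an independent set of $G_t$. Hence $\mathbf x_S$ takes at most $a_t(V)$ values on $\mathcal D$.

The adversary lists $c(t)$ of these values uniformly at random, or all of them if there are fewer. With probability $\pi_t(V)\theta_V$, the type is $V$ and all receivers are correct. In that event $\mathbf X_Q\in\mathcal D$, and the list contains $\mathbf X_S$ with probability at least $\min\{1,c(t)/a_t(V)\}$. This proves (13).

Next we show that, for any sequence of such codes,

$$
\limsup_{t\to\infty}-t^{-1}\log\mathrm P_{\rm s}(\mathbf X_P,Y)\le F_\eta(\gamma).\tag{14}
$$

Suppose first that $\eta=0$. Choose $\delta_t\to0$ so that the type is within $\delta_t$ of $p$ with probability tending to one. Since $\limsup\epsilon_t<1$, the sum of $\pi_t(V)\theta_V$ over these types eventually exceeds a constant $\xi>0$. So there are types $V_t\to p$ with $\theta_{V_t}\ge\xi$. Now (12) and (13) give (14).

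Suppose next that $\eta>0$. Fix $V$ with $D(V\|p)<\eta$, and take types $V_t\to V$. By (3),

$$
\theta_{V_t}\ge1-\epsilon_t/\pi_t(V_t)\to1 .
$$

So the left side of (14) is at most $\phi(V)$. If $D(V\|p)=\eta$, apply this to $(1-z)V+zp$, whose divergence from $p$ is at most $(1-z)\eta$, and let $z\downarrow0$. The continuity of $\phi$ gives (14).

Combining (14), Lemma 3, and $L\ge0$ proves the lower bound. ∎

*Proof of the upper bound in (9):* For a set $\mathcal A\subseteq\Delta_t$, define a deterministic encoder as follows.

1. If the type $V$ of the messages is in $\mathcal A$, send $V$, $\mathbf x_P$, and the color of $\mathbf x_Q$ in $T_V(\mathbf x_P)$.
2. Otherwise, send a dummy symbol $*$.

In the first case every receiver decodes correctly, so $\mathrm P_{\rm e}\le\sum_{V\notin\mathcal A}\pi_t(V)$.

The list that the adversary uses after seeing $*$ depends on $\mathbf X_P$ alone. So the probability that $Y=*$ and the adversary succeeds is at most $\mathrm P_{\rm s}(\mathbf X_P)$.

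Now condition on a type $V\in\mathcal A$ and on $\mathbf x_P$. Then $\mathbf X_Q$ is uniform on $\tau_V(Q|P)$ sequences. Sequences of one color have distinct $S$-parts, so the adversary succeeds on at most $c(t)$ sequences of each color. By (4), its conditional success probability is at most $\min\{1,\kappa_tc(t)/a_t(V)\}$. Therefore

$$
\mathrm P_{\rm s}(\mathbf X_P,Y)\le\mathrm P_{\rm s}(\mathbf X_P)+\kappa_t\sum_{V\in\mathcal A}u_t(V),\tag{15}
$$

and the first term can be omitted when $\mathcal A=\Delta_t$.

If $\eta<\infty$, fix $z>0$ and take $\mathcal A=\{V\in\Delta_t:D(V\|p)\le\eta+z\}$. Then $\mathrm P_{\rm e}\le N_t2^{-t(\eta+z)}\le\epsilon_t$ for large $t$. By (12), (15), and Lemma 3,

$$
\limsup_{t\to\infty}t^{-1}L_t(\epsilon_t)\le\big(E_{S|P}(\gamma)-F_{\eta+z}(\gamma)\big)^+ .
$$

As $z\downarrow0$, every limit point of minimizers for $F_{\eta+z}$ has divergence at most $\eta$ from $p$. Hence $F_{\eta+z}(\gamma)\to F_\eta(\gamma)$, which gives the bound. If $\eta=\infty$, take $\mathcal A=\Delta_t$. This code has zero error, and the same estimate gives the bound directly.

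Finally, the code with $\mathcal A=\Delta_t$ depends on neither $p$ nor $c(t)$. Against it, the adversary succeeds with probability at most $\kappa_tN_t\max_Vu_t(V)$. Against any zero-error code, it succeeds with probability at least $\max_Vu_t(V)$, by (13). This proves the last assertion of the theorem. ∎

**Remark 1.** Theorem 1 implies (1). Consider the basic model with $c(t)\le\alpha(G_t)$. The graph $G_t$ is vertex-transitive, so Lemma 1 gives $t^{-1}\log\alpha(G_t)\to|Q|\log q-\rho(Q)$. This limit bounds both $\gamma$ and $C(p)$. Since $E_{Q|P}(\gamma)\ge H_\infty(Q|P)-\gamma$, we obtain

$$
\lambda\ge\mathcal L\ge H_\infty(Q|P)-\max\{C(p),\gamma\},
$$

and hence the lower bounds in (1). For the upper bounds, note that $E_{Q|P}(\gamma)\le\phi(V)+\mathcal R_V(Q|P)$ for every $V$. Apply this at $V=p$ and at a minimizer of $\phi$.

We can now say exactly when the upper bound on $\mathcal L$ is tight.

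**Corollary 1.** *In the basic model with $c(t)\le\alpha(G_t)$, we have $\mathcal L=\mathcal R(Q)$ if and only if $X_Q$ is uniform and independent of $X_P$.*

*Proof:* If $X_Q$ is uniform and independent of $X_P$, the lower bound in (1) equals $\rho(Q)\ge\mathcal R(Q)$, so equality holds.

Conversely, suppose that $\mathcal L=\mathcal R(Q)$, and fix $i\in Q$. A member of an independent set of $G_t$ is determined by its messages other than $i$. Hence $C(p)\le H(Q\setminus\{i\}|P)$, and full support gives $\mathcal R(Q)\ge\mathcal R_p(Q|P)>0$. By (10), $E_{Q|P}(\gamma)>0$, so $\gamma<H(Q|P)$.

Assume that $p(\cdot|x_P)$ is not uniform for some $x_P$. Form $V$ from $p$ by moving a small mass, at this $x_P$, from a less likely value of $x_Q$ to a more likely one. Then $H_V(Q|P)>\gamma$, the marginal of $X_P$ is unchanged, and

$$
D(V\|p)+H_V(Q|P)=-\mathbb E_V\log p(X_Q|X_P)<H(Q|P).
$$

Thus $E_{Q|P}(\gamma)<H(Q|P)-\gamma$. Since $\mathcal L>0$, (10) gives

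$$
\mathcal L\le E_{Q|P}(\gamma)-C(p)+\gamma<\mathcal R_p(Q|P)\le\mathcal R(Q),
$$

a contradiction. ∎

**Remark 2.** The rate $\mathcal R_V(Q|P)$ is a multi-letter quantity, like the rates in (1), and we do not evaluate it in general. Any general formula for $\mathcal L$ must determine it. Indeed, (10) and $C(p)\le H(S|P)$ show that $C(p)$ is the least $\gamma$ at which $\mathcal L=E_{S|P}(\gamma)$. So knowing $\mathcal L$ for all $\gamma$ is equivalent to knowing $\mathcal R_p(Q|P)$. In the basic model with $P=\emptyset$, this is the broadcast rate of the original problem.

### B. Leakage Under Conditionally Independent Messages

For conditionally independent messages, the ordinary capacity region of the residual problem is all that is needed.

For $\ell=(\ell_i,i\in Q)$, let $\Gamma(\ell)$ be the confusion graph of the residual problem when message $i$ takes $\ell_i$ values. The quantity $\log\chi(\Gamma(\ell))$ is nondecreasing in $\ell$, subadditive under coordinatewise products, and at most $\sum_i\log\ell_i$. By Fekete's lemma, the weighted broadcast rate

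$$
\beta(r)=\lim_{t\to\infty}t^{-1}\log\chi(\Gamma(\ell)),\qquad\text{where } t^{-1}\log\ell_i\to r_i\ge0,
$$

is well defined. It is nondecreasing, sublinear, and at most $\sum_ir_i$. Hence

$$
\beta(r)=\max_{\mu\in\mathcal M}\sum_{i\in Q}\mu_ir_i\tag{16}
$$

for some compact $\mathcal M\subseteq[0,1]^Q$, and we fix any such set. The capacity region is $\{r\ge0:\beta(r)\le1\}$ [3], [13], so $\mathcal M$ is a list of inequalities that describe that region. For unicast problems with at most five messages, the region is a known polytope [18], and $\mathcal M$ can be taken finite.

For $w\in[0,1]^Q$, put

$$
\Phi(w)=-\log\sum_{x_P}p(x_P)\prod_{i\in Q}\big\|p_{X_i|X_P=x_P}\big\|_{1/(1-w_i)} .
$$

**Corollary 2.** *If the messages $X_i$, $i\in Q$, are independent given $X_P$, then*

$$
\mathcal L=\Big(E_{S|P}(\gamma)-\Big(\min_{\mu\in\mathcal M}\sum_{i\in Q}(1-\mu_i)H(X_i|X_P)-\gamma\Big)^+\Big)^+,\tag{17}
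$$

$$
\lambda=E_{S|P}(\gamma)-\min_{\mu\in\mathcal M}\max_{0\le s\le1}\big\{\Phi(s(\mathbf 1-\mu))-s\gamma\big\}.\tag{18}
$$

*If all messages are independent and $\gamma=0$, these become*

$$
\begin{aligned}
\mathcal L&=\Big(\sum_{i\in S}H_\infty(X_i)-\min_{\mu\in\mathcal M}\sum_{i\in Q}(1-\mu_i)H(X_i)\Big)^+,\\
\lambda&=\sum_{i\in S}H_\infty(X_i)-\min_{\mu\in\mathcal M}\sum_{i\in Q}(1-\mu_i)H_{1/\mu_i}(X_i).
\end{aligned}\tag{19}
$$

*Proof:* For $V\in\Delta_t$, the set $T_V(\mathbf x_P)$ lies in the product of its projections onto the individual messages. These projections have sizes $\ell_i=\tau_V(\{i\}|P)$. On the product, $G_t$ induces $\Gamma(\ell)$, which is vertex-transitive because the values of each message can be permuted separately. By Lemma 1,

$$
\frac{\tau_V(Q|P)}{\chi(\Gamma(\ell))}\le a_t(V)\le\alpha(\Gamma(\ell))\le\frac{\kappa_t\prod_i\ell_i}{\chi(\Gamma(\ell))}.
$$

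For $V\in\Delta$, put $h_i=H_V(\{i\}|P)$ and

$$
\sigma(V)=\sum_{i\in Q}h_i-\beta(h),\qquad J(V)=\sum_{i\in Q}h_i-H_V(Q|P)\ge0 .
$$

Passing to the limit with Lemma 2 gives

$$
\sigma(V)-J(V)\le C(V)\le\sigma(V).\tag{20}
$$

Since $J(p)=0$, we have $C(p)=\sigma(p)$. Then (10) and (16) give (17).

For (18), define $\bar V(x)=V(x_P)\prod_{i\in Q}V(x_i|x_P)$. Then $\sigma(\bar V)=\sigma(V)$ and $J(\bar V)=0$, so (20) gives $C(V)\ge C(\bar V)-J(V)$. Since $p$ has the same product form as $\bar V$, we also have $D(V\|p)=D(\bar V\|p)+J(V)$. Hence $\phi(V)\ge\phi(\bar V)$, and it suffices to minimize over distributions of this form. Using (16) and $(z)^+=\max_{0\le s\le1}sz$, we obtain

$$
F_\infty(\gamma)=\min_{\mu\in\mathcal M}\min_{\bar V}\max_{0\le s\le1}\Big\{D(\bar V\|p)+\sum_{i\in Q}w_iH_{\bar V}(\{i\}|P)-s\gamma\Big\},
$$

where $w_i=s(1-\mu_i)\in[0,1]$.

Parametrize $\bar V$ by its marginals on the sets $P\cup\{i\}$, $i\in Q$. These range over a compact convex set. Up to an affine function of these marginals, the objective equals

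$$
-H_{\bar V}(P|\emptyset)-\sum_{i\in Q}(1-w_i)H_{\bar V}(\{i\}|P),
$$

which is convex in them. The objective is also continuous, and affine in $s$. By the minimax theorem, we may exchange the minimum over $\bar V$ and the maximum over $s$.

Now minimize over each $\bar V_{X_i|X_P=x_P}$ using the first identity in (8), and then over $\bar V_{X_P}$ using the second. The result is $\Phi(w)-s\gamma$, which proves (18).

Finally, $\Phi$ is nondecreasing in each coordinate, so $s=1$ is optimal when $\gamma=0$. The identity $-\log\|r\|_{1/\mu_i}=(1-\mu_i)H_{1/\mu_i}(r)$ then gives (19). ∎

**Remark 3.** For uniform messages, both expressions in (19) reduce to $\rho(Q)-|Q\setminus S|\log q$, where $\rho(Q)$ accounts for the additional receiver. This recovers the characterization of [9], [10].

**Example 1.** Consider the basic model with five receivers on a cycle, each knowing the messages of its two neighbors. Let $P=\emptyset$ and $\gamma=0$, and let the messages be independent copies of $X$. By [18, Example 1], $\mathcal M$ may be taken to consist of $(\frac12,\dots,\frac12)$ and the indicator vectors of the five nonadjacent pairs. Thus

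$$
\begin{aligned}
\mathcal L&=\big(5H_\infty(X)-\tfrac52H(X)\big)^+,\\
\lambda&=\max\big\{2H_\infty(X),\ 5H_\infty(X)-\tfrac52H_2(X)\big\}.
\end{aligned}
$$

For Bernoulli$(1/4)$ messages, $\mathcal L\approx0.047$ and $\lambda\approx0.830$. The lower bound in (1) is negative here, and the upper bounds are about $2.028$ and $2.5$.

### C. Single-Letter Leakage Under Correlated Messages

In this subsection we work in the basic model and make no independence assumption. For $B\subseteq[n]$, form $\mathrm{cl}(B)$ by starting from $B\cup P$ and repeatedly adding any $i$ for which $A_i$ is contained in the current set. Put $Z=\mathrm{cl}(\emptyset)$, and consider the condition

$$
\mathrm{cl}(A_i)=[n]\qquad\text{for every }i\notin Z .\tag{21}
$$

This condition holds whenever $|Q|\le3$. Indeed, if $i\notin Z$, then $A_i$ contains an index in $Q$ other than $i$. So $P\cup A_i\cup\{i\}$ misses at most one index, and that index is added next. The condition also holds, for any $|Q|$, when the side information graph on $Q$ is acyclic, a directed cycle, or an undirected complete multipartite graph.

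**Corollary 3.** *Consider the basic model under condition (21). If $Z=[n]$, then $\mathcal L=\lambda=E_{Q|P}(\gamma)$. Otherwise,*

$$
\begin{aligned}
\mathcal L&=\Big(E_{Q|P}(\gamma)-\big(\min_{i\notin Z}H(A_i|Z)-\gamma\big)^+\Big)^+,\\
\lambda&=E_{Q|P}(\gamma)-\min_{i\notin Z}E_{A_i|Z}(\gamma).
\end{aligned}
$$

*Proof:* Regard the members of $T_V(\mathbf x_P)$ as full message tuples by attaching $\mathbf x_P$. If two members of an independent set agree on $B$, then by induction they agree on $\mathrm{cl}(B)$. In particular, all members share the same $\mathbf x_Z$. If $Z=[n]$, this gives $a_t(V)=1$ and $C=0$, and the claim follows from Theorem 1.

Otherwise, put $b=\min_{i\notin Z}\tau_V(A_i|Z)$. By (21), for each $i\notin Z$, a member of an independent set is determined by $\mathbf x_{A_i}$. Hence $a_t(V)\le b$.

For the reverse bound, fix $\mathbf x_Z$ of the appropriate type, and let $T$ be the set of all its completions to a tuple of type $V$. Members of $T$ can be adjacent only through a receiver $i\notin Z$. Each member shares its $A_i$-part with exactly $|T|/\tau_V(A_i|Z)$ members, itself included. So every closed neighborhood in $T$ has size at most $n|T|/b$, and greedy selection gives $a_t(V)\ge b/n$.

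By (3) and Lemma 2, $C(V)=\min_{i\notin Z}H_V(A_i|Z)$ for all $V\in\Delta$. Substitute this in (10) and (11), and exchange the minima over $V$ and $i$. ∎

Broadcast rates of small instances with correlated messages were computed earlier by Miyake and Muramatsu [19]. The contribution of Corollary 3 is the evaluation of the leakage rates.

**Example 2.** Corollary 3 evaluates both examples of [6], which we take with $\gamma=0$. We write $(i|j)$ when $A_i=\{j\}$. For the correlated pair in Section I, $Z=\emptyset$, and

$$
\mathcal L=\log\tfrac52-h_2(0.3),\qquad\lambda=\log\tfrac74 .
$$

The other example is $(1|4),(2|3),(3|2),(4|1)$ with $P=\{4\}$. The messages are independent bits, all uniform except that $X_1$ is Bernoulli$(3/4)$. Here $Z=\{1,4\}$ and $H_\infty(Q|P)=4-\log3$, while $H(A_i|Z)=H_\infty(A_i|Z)=1$ for $i=2,3$. Hence $\mathcal L=\lambda=3-\log3$.

**Example 3.** Consider $(1|2),(2|1)$ with $P=\emptyset$ and independent Bernoulli$(0.1)$ messages. Here $\alpha(G_t)=2^t$, so $c(t)=\lfloor2^{t\gamma}\rfloor$ satisfies the restriction of [6] for every $\gamma\in[0,1]$. Put $h=h_2(0.1)\approx0.469$. Corollary 3 gives the following values.

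| $\gamma$ | $\mathcal L$ | $\lambda$ |
|---|---|---|
| $0$ | $0$ | $\log(10/9)$ |
| $h$ | $E_{Q\mid P}(h)>0$ | $E_{Q\mid P}(h)>0$ |
| $1$ | $0$ | $0$ |

The first row uses $2\log(10/9)<h$. The other two use $h<H(Q|P)=2h<1$. Thus both $\mathcal L$ and $\lambda$ depend on the guessing capability function, which answers the question in [6, Remark 2]. In addition, $\mathcal L$ is not monotone in the number of guesses.
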